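# Dissipative Control of General Linear Delay Systems: An Arbitrarily Short Controller Memory Removes Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dissipative controllers for linear systems with pointwise and $\mathscr L^2$ distributed delays are commonly computed by local iterations, which stop at stationary points of unknown quality. For memoryless state feedback, we show that a local minimum can be arbitrarily far from optimal. We then let the controller integrate the state and its own output over a window of length $\rho$, with free $\mathscr L^2$ kernels. Consider any stabilizable plant, any quadratic supply rate that is concave in the output, and any $\rho>0$, however short compared with the plant delays. We prove that these controllers approach the best performance of all linear time-invariant controllers, that every stationary point is globally optimal, and that every nonempty strict sublevel set is contractible. We also give an explicit penalized cost for $N$ spline kernels in the same window. Below any fixed level, all its stationary points perform as well as any given finite-dimensional stabilizing controller, up to $O(N^{-1/12})$. A sequential convex algorithm started at any stabilizing gain is therefore globally optimal in the limit $N\to\infty$. The results extend to output feedback with no instantaneous path from disturbance to control, where the optimum is also limited by the plant's feedthrough.**

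## I. Introduction

Transport and aftereffects lead to models with both pointwise and distributed delays (DDs). Such a linear time-delay system (LTDS) has an infinite-dimensional state, while its controller is usually described by finitely many gains. Optimizing these gains is a nonconvex problem.

Feng, Zheng, Wang and Xiao [1], [2] use the Kronecker-Seuret Decomposition (KSD) to design memoryless dissipative state feedback for LTDSs with general $\mathscr L^2$ kernels. Their synthesis condition is a bilinear matrix inequality, which they treat by inner convex approximation [3]. Other methods apply nonsmooth optimization to the closed-loop gain [4], [5], or solve sufficient convex conditions in two stages [6]. These methods guarantee stationarity or feasibility. They do not bound the distance to the best achievable performance.

More is known without delays. Every Clarke stationary point of discrete-time $H^\infty$ state feedback is globally optimal [7]. For full-order output feedback, the sublevel sets have at most two components [8], and nondegenerate stationary points are optimal [9]. Recent work treats mixed $H^2/H^\infty$ control [10] and excludes spurious local minima in full-order LQG control [11]. All these results concern finite-dimensional plants. For an LTDS, no finite set of gains gives a full-state or full-order controller.

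This paper shows that any positive amount of controller memory is enough for a global theory. The plant must be stabilizable, and the controller must have no instantaneous path from the disturbance, which is automatic for state feedback. No rank condition is imposed on the performance channels, and the delays need not be commensurate.

- Theorem 1 excludes nonoptimal stationary points when the controller kernels are free. It also bounds the number of polynomial kernels needed to leave a given nonoptimal controller.
- Theorem 2 identifies the infimum and shows that the nonempty strict sublevel sets are contractible.
- Theorem 3, the main result, is finite-dimensional. It bounds the suboptimality of all stationary points of an explicit penalized cost below a fixed level. This gives a global guarantee for a local algorithm.

Several ingredients are classical. The convexity that we use is that of the Youla parameterization, over which one can also optimize directly [12]. Our question is instead what a local search over the controller's own coefficients achieves at fixed memory. The perturbation in Theorem 1 is akin to the argument that optimal $H^\infty$ loops have flat gain [13]. Short delays have long been used to imitate derivatives [14], [15]. A regularizer that excludes degenerate realizations was used for filter design in [16].

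Section II formulates the problem. Section III states the three theorems and the algorithm, and Section IV gives the memoryless counterexample. The theorems are proved in the appendices.

### *Notation*

Let $\overline{\mathbb C}_+=\{s:\operatorname{Re}s\ge0\}$. All transfer functions are real on the real axis, and $\|\cdot\|$ denotes the spectral norm or the $H^\infty$ norm. The algebra $\mathbb A\subset H^\infty$ consists of the functions that are continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Real polynomials in
$$\zeta(s)=\frac{1-s}{1+s}$$
are dense in $\mathbb A$, and $\zeta(\infty)=-1$. The transform of a kernel $f$ on $[-\rho,0]$ is $\int f(\tau)e^{s\tau}\mathsf d\tau$.

We write $F'(c;b)$ for a one-sided directional derivative. A point is *stationary* if this derivative is nonnegative in every admissible direction. Each cost below is a continuous convex function composed with a smooth map, so this coincides with Clarke stationarity.

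## II. Problem Formulation

### *A. Open-Loop LTDS and Controllers*

Let $0=r_0<\dots<r_\nu=r$. A delay operator has the form
$$(\mathsf Ax)(t)=\sum_{i=0}^\nu A_ix(t-r_i)+\int_{-r}^0\widetilde A(\tau)x(t+\tau)\mathsf d\tau,\qquad \widetilde A\in\mathscr L^2 .$$
Its symbol $A(s)$ is entire and bounded on every right half-plane. With delay operators $\mathsf A,\mathsf B,\mathsf C,\mathfrak B,\mathsf H$, the plant is
$$\dot x=\mathsf Ax+\mathsf Bu+D_1w,\qquad z=\mathsf Cx+\mathfrak Bu+D_2w,\qquad y=\mathsf Hx+D_3w. \tag{1}$$
State feedback, as in [1], is the case $y=x$. The supply rate is
$$\mathsf s(z,w)=-z^\top Sz+2z^\top J_2w+w^\top J_3w,\qquad S\succeq0,\quad J_3=J_3^\top, \tag{2}$$
which includes the supply rates of [1]. Associated with it is the convex function
$$h(T)=\lambda_{\max}\big(T^*ST-T^*J_2-J_2^\top T-J_3\big).$$

For $\rho>0$, let $\mathcal K_\rho$ be the Hilbert space of controllers
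$$u(t)=Ky(t)+\int_{-\rho}^0\big[\widetilde K(\tau)y(t+\tau)+\widetilde L(\tau)u(t+\tau)\big]\mathsf d\tau,\qquad KD_3=0, \tag{3}$$
with $\widetilde K,\widetilde L\in\mathscr L^2$. Given a linear space $\mathcal F$ of scalar kernels, $\mathcal K(\mathcal F)$ consists of the controllers whose kernel entries belong to $\mathcal F$. If $\boldsymbol f$ is a finite basis of $\mathcal F$, these kernels have the KSD form $\widehat K(\boldsymbol f(\tau)\otimes I)$ and $\widehat L(\boldsymbol f(\tau)\otimes I)$.

### *B. Derivation of Closed-Loop System*

Let $v$ stack $y$ and $u$. We write a controller as $R(s)v=0$, with symbol $R=[R_y\ \ R_u]$ over $H^\infty$. It is *stabilizing* if
$$M_R(s)=\begin{bmatrix}(sI-A(s))/(s+1)&-B(s)/(s+1)\\ R_y(s)H(s)&R_u(s)\end{bmatrix}$$
is invertible over $H^\infty$. Taking symbols embeds $\mathcal K_\rho$ continuously in the affine space
$$\mathcal R=\{R\text{ over }\mathbb A:\ R(\infty)=[-K\ \ I]\text{ for some }K\text{ with }KD_3=0\}.$$

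For $R\in\mathcal R$ we have $\det M_R\to1$ at infinity. Hence $R$ is stabilizing exactly when $\det M_R$ has no zero in $\overline{\mathbb C}_+$. For (3) this means exponential stability. Indeed, such a zero gives a nondecaying solution. If there is none, the Paley-Wiener theorem [17] applies on a slightly larger half-plane.

Let $\mathcal S$ be the open set of stabilizing elements of $\mathcal R$. We assume the following throughout.

*Assumption 1:* $\mathcal S\neq\emptyset$.

This holds whenever a strictly proper finite-dimensional controller stabilizes (1), as is the case under the usual spectral stabilizability and detectability conditions [18].

For a stabilizing $R$, let $T_R$ be the transfer function from $w$ to $z$, and define
$$\Gamma(R)=\operatorname*{ess\,sup}_{\omega\in\mathbb R}h\big(T_R(i\omega)\big). \tag{4}$$
By Parseval's identity and $S\succeq0$, this is the least $\gamma$ such that $\int_0^t(\mathsf s(z,w)+\gamma w^\top w)\ge0$ for all $t$ and $w$, starting from rest. Strict dissipativity thus means $\Gamma<0$. For $S=I$, $J_2=0$, $J_3=0$, the cost $\Gamma$ is the squared $\mathscr L^2$ gain.

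Let $\Psi_R$ be the transfer function from $e$ to $v$ when the controller equation is $Rv=e$, and put $\mathcal N_R=\Psi_RR$. The number $1/\|\mathcal N_R\|$ is the gap-metric stability margin [19].

Fix any $R^\circ\in\mathcal S$. In terms of $w$ and $e=R^\circ v$, the plant equations read
$$v=\Phi w+\Psi e,\qquad z=T^\circ w+T_1e,\qquad R^\circ\Phi=0,\quad R^\circ\Psi=I.$$
All four maps are bounded and continuous on $\overline{\mathbb C}_+$. The state response is $O(1/|s|)$, so $\Phi,\Psi,T^\circ$ have entries in $\mathbb A$, with
$$\Phi(\infty)=\begin{bmatrix}D_3\\0\end{bmatrix},\qquad\Psi(\infty)=\begin{bmatrix}0\\I\end{bmatrix},\qquad T^\circ(\infty)=D_2 .$$
The first part of the next proposition is a form of the Youla parameterization.

*Proposition 1:* A symbol $R$ is stabilizing if and only if $U=R\Psi$ is invertible over $H^\infty$. In that case, with $\bar R=U^{-1}R$,
$$\begin{gathered}T_R=T^\circ-T_1\bar R\Phi,\qquad \mathcal N_R=\Psi\bar R,\qquad\Psi_R=\Psi U^{-1},\\ \bar R=R^\circ\mathcal N_R,\qquad U^{-1}=R^\circ\Psi_R .\end{gathered} \tag{5}$$
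Put $X=\mathcal N_{R^\circ}-I$. For a direction $V$, put $Z=U^{-1}(V-RX)$. The derivatives along $V$ are
$$\mathsf d\bar R=R^\circ-\bar R+Z(I-\mathcal N_R),\qquad \mathsf d\Psi_R=-\Psi Z\Psi_R . \tag{6}$$

*Proof:* The determinant lemma gives $\det M_R=\det M_{R^\circ}\det(I+(R-R^\circ)\Psi)$, and the last matrix is $U$. The equation $Rv=0$ gives $e=-\bar R\Phi w$, and (5) follows. Differentiation gives $\mathsf d\bar R=U^{-1}V(I-\Psi\bar R)$ and $\mathsf d\Psi_R=-\Psi U^{-1}V\Psi U^{-1}$. Now use $U^{-1}V=R^\circ-\bar R+Z$ and $(R^\circ-\bar R)\Psi=0$. ■

Thus the direction $V=RX$ moves $T_R$ straight towards $T^\circ$. This direction is *linear in $R$*, which is the key to Theorem 3. Its memory is generally infinite, so it is not admissible in $\mathcal K_\rho$.

Let $\Gamma_{\rm opt}$ be the infimum of $\Gamma$ over all stabilizing symbols over $H^\infty$, with no restriction on order or memory.

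*Proposition 2:* We have $\Gamma_\star:=\inf_{\mathcal S}\Gamma=\max\{\Gamma_{\rm opt},h(D_2)\}$. If $D_3=0$, in particular for state feedback, then $\Gamma_\star=\Gamma_{\rm opt}$.

*Proof:* By (5), $T_R\to D_2$ at infinity if $R\in\mathcal S$. If $D_3=0$, the same holds for every stabilizing $R$. It remains to bound $\Gamma_\star$ from above.

Let $R$ be stabilizing, and put $Q=\bar R-R^\circ$ and $\gamma=\max\{\Gamma(R),h(D_2)\}$. Given $\eta>0$, choose $\omega_0$ with $h(T^\circ(i\omega))\le\gamma+\eta$ for $|\omega|\ge\omega_0$. Let $f=(1+s)^{-\alpha}$ and
$$T^f=T^\circ-T_1fQ\Phi=(1-f)T^\circ+fT_R .$$
As $\alpha\downarrow0$, $f(i\omega)\to1$ uniformly for $|\omega|\le\omega_0$. Moreover, $f$ is everywhere within $\alpha\pi/2$ of $[0,1]$. By convexity, $h(T^f(i\omega))\le\gamma+2\eta$ almost everywhere for small $\alpha$. The Poisson formula and Jensen's inequality extend this bound to the open half-plane.

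For $t>0$, put $Q_t(s)=(fQ)(s+t)$ and $R_t=R^\circ+Q_t(I-\Psi R^\circ)$. Then $R_t\in\mathcal R$, $R_t\Psi=I$ and $T_{R_t}=T^\circ-T_1Q_t\Phi$. Since $Q_t$ vanishes at infinity uniformly in $t$, the difference $T_{R_t}(i\omega)-T^f(t+i\omega)$ tends to zero uniformly as $t\downarrow0$. Hence $\Gamma_\star\le\gamma+2\eta$. ■

## III. Controller Synthesis under Dissipativity

The first theorem concerns stationary points of the unpenalized cost. Its proof is in Appendix A.

*Theorem 1:* Let $\rho>0$, and let $R\in\mathcal K(\mathcal F)\subset\mathcal K_\rho$ be stabilizing with $\Gamma(R)>\Gamma_\star$. Then the peak set $\Omega=\{\omega\in\mathbb R:h(T_R(i\omega))=\Gamma(R)\}$ is finite and nonempty. Moreover, $R$ is not stationary in $\mathcal K(\mathcal F)$ if either of the following holds:

1. $\mathcal F$ is dense in $\mathscr L^2([-\rho,0])$.
2. $\mathcal F$ contains all polynomials of degree less than $d$, where
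$$d>(\#\Omega-1)\Big(\Big\lfloor\frac{\rho\max\Omega}{\pi}\Big\rfloor+1\Big). \tag{7}$$

In particular, every stationary point of $\Gamma$ in $\mathcal K_\rho$ has cost $\Gamma_\star$.

The infimum need not be attained, so Theorem 1 leaves open whether a poor valley could extend to infinity. To exclude this, we need a short-memory substitute for $\zeta$. For $\delta>0$, define
$$\theta=\frac{1-e^{-\delta s}}{\delta s},\qquad E_\delta=1-\frac{2\theta}{2+\delta},\qquad \zeta_\delta=\frac{2\delta\theta}{2+\delta-2\theta}-1 . \tag{8}$$
The power $\theta^j$ is the transform of a B-spline supported on $[-j\delta,0]$. Let $\mathcal B_{N,\delta}$ be the span of these splines for $1\le j\le N$. Let $\mathcal P_N$ be the affine space of real matrix polynomials $c$ of degree at most $N$ with $c(-1)=[-K\ \ I]$ for some $K$ with $KD_3=0$.

*Lemma 1:* There is an absolute constant $C_0$ with $\|\zeta_\delta-\zeta\|\le C_0\delta$. The function $E_\delta$ is invertible in $\mathbb A$. The map $c\mapsto E_\delta^Nc(\zeta_\delta)$ is an affine bijection from $\mathcal P_N$ onto $\mathcal K(\mathcal B_{N,\delta})\subset\mathcal K_{N\delta}$.

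*Proof:* Put $\xi=\delta s$ and $\mu=\min\{|\xi|,1\}$. On $\overline{\mathbb C}_+$ we have $|\theta|<1$ unless $\xi=0$. Also, $\theta\to0$ at infinity and $1-\theta=\xi/2+O(\xi^2)$. Hence $|1-\theta|\ge\kappa_1\mu$ and $|\xi\theta-2(1-\theta)|\le\kappa_2\mu^2$ for absolute constants $\kappa_1,\kappa_2>0$. Now
$$\zeta_\delta-\zeta=\frac{\xi\theta-2(1-\theta)-\delta(1-\theta)}{(1+\delta/2-\theta)(1+s)} .$$
Since $|1+\delta/2-\theta|\ge|1-\theta|$ and $\mu\le\delta|1+s|$, we may take $C_0=1+\kappa_2/\kappa_1$.

The bound $|\theta|\le1$ makes $E_\delta$ invertible. Finally, $E_\delta$ and $E_\delta\zeta_\delta$ are linearly independent affine functions of $\theta$. So the functions $E_\delta^N\zeta_\delta^j$, $0\le j\le N$, form a basis of the polynomials in $\theta$ of degree at most $N$. The constant term of $E_\delta^Nc(\zeta_\delta)$ is $c(-1)$. ■

By (5), multiplying a symbol by an invertible scalar function changes neither stability nor $\Gamma$. Appendix B uses this freedom to prove the second theorem.

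*Theorem 2:* For every $\rho>0$, $\inf_{\mathcal S\cap\mathcal K_\rho}\Gamma=\Gamma_\star$. For every $\gamma\in(\Gamma_\star,\infty]$, the set
$$\{R\in\mathcal S\cap\mathcal K_\rho:\Gamma(R)<\gamma\}$$
is contractible. In particular, the stabilizing controllers (3) form a contractible set. So do the strictly dissipative ones, provided $\Gamma_\star<0$.

### *A. A Global Guarantee with Finitely Many Kernels*

Fix $\rho>0$. For $N\ge1$, set
$$\delta=\rho/N,\qquad k=\lceil N^{2/3}\rceil,\qquad\varepsilon=N^{-1/12}.$$
For a matrix polynomial with coefficients $c_j$, put
$$|c|^2=\sum_{j\ge0}e^{2j/k}\|c_j\|_F^2 .$$
For $c\in\mathcal P_N$, write $R_c=c(\zeta_\delta)$. By Lemma 1, this controller is implemented by (3) with $N$ spline kernels and memory $\rho$. On the open set where $R_c\in\mathcal S$, define
$$F_N(c)=\Gamma(R_c)+\varepsilon\Big(\|\mathcal N_{R_c}\|+\|\Psi_{R_c}\|+\ln\big(1+|c|^2\big)\Big). \tag{9}$$
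This cost involves only the coefficients and closed-loop responses of the current controller. Its parameters do not depend on the plant. Its relative slope is
$$\operatorname{sl}_N(c)=\sup\{-F_N'(c;b):\ c+b\in\mathcal P_N,\ |b|\le|c|\},$$
which vanishes exactly at stationary points.

Call a symbol $R^\circ$ *tame* if it is holomorphic on some half-plane $\operatorname{Re}s>-\alpha$, with $\alpha>0$, and $(1+|s|)\|R^\circ(s)-R^\circ(\infty)\|$ is bounded there. Rational symbols in $\mathcal R$ are tame. So are the controllers (3) of any memory whose kernels have bounded variation.

*Theorem 3:* Let $\rho>0$, let $\Lambda\in\mathbb R$, and let $R^\circ\in\mathcal S$ be tame. There is a constant $C$, independent of $N$, such that every $c$ with $F_N(c)\le\Lambda$ satisfies
$$\Gamma(R_c)\le\Gamma(R^\circ)+C\big(\operatorname{sl}_N(c)+N^{-1/12}\big). \tag{10}$$
Consequently, for every $\eta>0$ and all sufficiently large $N$, every stationary point of $F_N$ with $F_N(c)\le\Lambda$ has $\Gamma(R_c)\le\Gamma_\star+\eta$.

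The proof is in Appendix C.

*Remark 1:* The logarithm in (9) has two roles. It forces the highest coefficients of $c$ to be negligible, so an approximation of $R_cX$ can be truncated to degree $N$. Its own derivative in that direction stays bounded, because the direction is linear in $c$.

### *B. Sequential Convex Approximation*

Let $m(c,b)$ be obtained from $F_N(c+b)$ by replacing $T_{R_{c+b}}$, $\mathcal N_{R_{c+b}}$, $\Psi_{R_{c+b}}$ and $\ln(1+|c+b|^2)$ with their linearizations at $b=0$. Then $m(c,\cdot)$ is convex and $m(c,0)=F_N(c)$. The following iteration is of the prox-linear type [20].

> **Algorithm 1:** Choose an initial $c$ with $R_c\in\mathcal S$, and $t>0$. Repeat:
>
> 1. **Solve** the convex program $\min_b\ m(c,b)+t|b|^2$ subject to $c+b\in\mathcal P_N$.
> 2. **If** $R_{c+b}\in\mathcal S$ and $F_N(c+b)\le m(c,b)+t|b|^2$, **update** $c\leftarrow c+b$. **Otherwise** set $t\leftarrow2t$.

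*Corollary 1:* Fix $c^0\in\bigcup_N\mathcal P_N$ with $c^0(\zeta)\in\mathcal S$, for instance $c^0=[-K\ \ I]$ for a stabilizing memoryless gain. For all large $N$, Algorithm 1 started at $c^0$ produces stabilizing controllers $c^j$ of memory $\rho$. For each tame $R^\circ\in\mathcal S$ there is a constant $C$, independent of $N$, such that
$$\limsup_{j\to\infty}\Gamma(R_{c^j})\le\Gamma(R^\circ)+CN^{-1/12}.$$
The left side tends to $\Gamma_\star$ as $N\to\infty$.

*Proof:* By Lemma 1, $F_N(c^0)\le\Lambda$ for some $\Lambda$ and all large $N$. Fix such an $N$. On $\{F_N\le\Lambda\}$, both $c$ and $U^{-1}=R^\circ\Psi_{R_c}$ are bounded. By Proposition 1, this set is a compact subset of the domain of $F_N$.

Hence there are $\kappa,L>0$ such that, for $c$ in this set and admissible $|b|\le\kappa$, we have $R_{c+b}\in\mathcal S$ and
$$|F_N(c+b)-m(c,b)|\le L|b|^2,\qquad m(c,b)\ge m(c,0)-L|b| .$$
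The second bound extends to all admissible $b$ by convexity, so step 1 returns $|b|\le L/t$. The test succeeds once $t\ge\max\{L,L/\kappa\}$. Thus $t$ is eventually constant, and $F_N(c^j)$ is nonincreasing.

For every admissible $b$, we have $F_N(c^{j+1})\le m(c^j,b)+t|b|^2$. At an accumulation point $\bar c$, this gives $m(\bar c,0)\le m(\bar c,b)+t|b|^2$. Therefore $\bar c$ is stationary, and Theorem 3 applies. ■

*Remark 2:* These guarantees are asymptotic. The constant $C$ depends on $R^\circ$, so (10) gives no rate of convergence to $\Gamma_\star$ unless a tame optimum exists. The exponent $1/12$ is not claimed to be sharp. The kernels may become large as $\rho$ decreases. Step 1 has finitely many variables but involves suprema over frequency, so it is not a finite semidefinite program.

## IV. An Example: The Memoryless Case

The conclusions on stationary points and sublevel sets fail at $\rho=0$, even for a scalar plant with arbitrarily short delays.

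Let $r>0$, take $\theta$ from (8) with $\delta=r/2$, and put $\varphi=(1-\theta)/s$. This is the transform of the ramp $1+2\tau/r$ on $[-r/2,0]$. It has no zero in $\overline{\mathbb C}_+$, and $\varphi(0)=r/4$. Define
$$A(s)=s\theta(2-\theta)+6\varphi^2,\qquad B(s)=-(1-\theta)^2-(1-\theta)\varphi-5\varphi^2 .$$
Since $s\theta=(2/r)(1-e^{-rs/2})$, these are symbols of delay operators with piecewise polynomial kernels on $[-r,0]$. Consider
$$\dot x=\mathsf Ax+\mathsf Bu+w,\qquad z=4x-u,\qquad y=x,$$
and let $\Gamma$ be the squared $\mathscr L^2$ gain.

We have $s-A=(s^3-6)\varphi^2$ and $B=-(s^2+s+5)\varphi^2$. Under $u=Kx$, therefore,
$$T_K(s)=\frac{4-K}{\varphi(s)^2\,(s^3+Ks^2+Ks+5K-6)} .$$
By the Routh test, the stabilizing gains are exactly
$$K\in(6/5,\,2)\cup(3,\infty).$$

The $\mathscr L^2$ gain is zero at $K=4$. On the first interval it is at least $|T_K(0)|>8/r^2$, and it tends to infinity at both endpoints. That interval thus contains a local minimum whose distance from the optimal value is unbounded as $r\downarrow0$.

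Each update in [1, Algorithm 1] is chosen from a convex set that contains the current iterate and certifies stability. The segment between consecutive gains is therefore stabilizing. Once its gain lies in $(6/5,2)$, that algorithm cannot leave the interval, whichever KSD is used.

For any $\rho>0$, Theorem 2 connects the two intervals through stabilizing controllers (3). Corollary 1, started at $K=3/2$ and compared with $K=4$, gives a limiting squared gain of $O(N^{-1/12})$.

## V. Conclusion

Memoryless dissipative feedback for LTDSs can have arbitrarily poor local minima. For a stabilizable plant and controllers of the form (3) with free kernels, any positive memory removes them and makes the nonempty strict sublevel sets contractible. With $N$ spline kernels and the penalty (9), a local convex iteration becomes globally optimal as $N\to\infty$. Sharp rates, bounds on the kernel size, numerical performance, and controllers with $KD_3\neq0$ remain to be studied.

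## Appendix A: Proof of Theorem 1

Write $T=T_R$. Since $\Gamma(R)>h(D_2)$, the set $\Omega$ is compact and nonempty. It lies in the zero set of
$$\omega\mapsto\det\big(\Gamma(R)I-T^*ST+T^*J_2+J_2^\top T+J_3\big)(i\omega).$$
This function is real analytic, because the plant and controller symbols are entire and $\det M_R\ne0$ on the imaginary axis. It is nonzero for large $|\omega|$. Hence $\Omega$ is finite. It is also symmetric about zero.

We claim that no nonzero real trigonometric sum $g$ with frequencies in $\Omega$ is orthogonal to $\mathcal F$. This is clear in case 1.

In case 2, such a $g$ would change sign at least $d$ times in $(-\rho,0)$. It is annihilated by the product of the operators $\partial^2+\omega^2$, $0<\omega\in\Omega$, together with $\partial$ if $0\in\Omega$. This product has order $\#\Omega$. On a closed interval with midpoint $\tau_0$ and length less than $\pi/\max\Omega$, we have
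$$\partial^2+\omega^2=\chi^{-1}\,\partial\,\chi^2\,\partial\,\chi^{-1},\qquad\chi(\tau)=\cos\omega(\tau-\tau_0)>0 .$$
By Rolle's theorem, $g$ has at most $\#\Omega-1$ zeros on such an interval. Since $\lfloor\rho\max\Omega/\pi\rfloor+1$ of these intervals cover $[-\rho,0]$, this contradicts (7).

By the claim and linear duality, transforms of elements of $\mathcal F$ take arbitrary conjugate-symmetric values on $i\Omega$. Choose $R^\circ\in\mathcal S$ and $\gamma$ with $\Gamma(R^\circ)<\gamma<\Gamma(R)$. Choose a direction $V$ with kernels in $\mathcal F$ such that $V=RX$ on $i\Omega$. By (5) and (6), $T+\mathsf dT=T^\circ$ there.

Thus $h(T+\mathsf dT)\le\gamma$ on a neighborhood of $\Omega$. On that neighborhood, convexity gives
$$h(T+t\,\mathsf dT)\le(1-t)\Gamma(R)+t\gamma,\qquad 0\le t\le1 .$$
Outside it, $h(T)$ is uniformly below $\Gamma(R)$, so the same bound holds for small $t$. Therefore $\Gamma'(R;V)\le\gamma-\Gamma(R)<0$. ■

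## Appendix B: Proof of Theorem 2

Fix $\gamma>\Gamma_\star$ and put $\mathcal U=\{R\in\mathcal S:\Gamma(R)<\gamma\}$. This set is nonempty and open in $\mathcal R$.

*Step 1: $\mathcal U$ is contractible.* Write $R=U\bar R$, and note that $U(\infty)=I$. The homotopy $U(s+t)\bar R(s)$, $t\in[0,\infty]$, is jointly continuous and preserves stability and $\Gamma$. It ends in $\{R\in\mathcal U:R\Psi=I\}$, which is convex by (5).

*Step 2: $\mathcal U$ meets $\mathcal K_\rho$.* By density, $\mathcal U$ contains $c(\zeta)$ for some $N$ and $c\in\mathcal P_N$. For small $\delta\le\rho/N$, it also contains $c(\zeta_\delta)$, and hence $E_\delta^Nc(\zeta_\delta)\in\mathcal K_\rho$. This proves the statement on the infimum.

*Step 3: spheres can be contracted.* Let $f$ be a continuous map from a sphere of any finite dimension into $\mathcal U\cap\mathcal K_\rho$. Truncating the kernels to $[-t,0]$ depends continuously on $t$. By compactness, we may therefore deform $f$ within $\mathcal U\cap\mathcal K_\rho$ so that it takes values in $\mathcal K_{\rho'}$ for some $\rho'<\rho$.

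By Step 1, $f$ extends to a map $\bar f$ from the closed ball into $\mathcal U$. For some $\eta>0$, the $\eta$-neighborhood of its image lies in $\mathcal U$. Density and a finite partition of unity give an $N$ and a continuous map $\xi\mapsto c_\xi\in\mathcal P_N$ on the ball with $\|c_\xi(\zeta)-\bar f(\xi)\|<\eta/2$. By Lemma 1, we can choose $\delta\le(\rho-\rho')/N$ such that
$$\|c_\xi(\zeta_\delta)-\bar f(\xi)\|<\eta\quad\text{for all }\xi .$$

On the sphere, apply in turn the two homotopies
$$\Big(1-\frac{2t\theta}{2+\delta}\Big)^Nf(\xi),\qquad E_\delta^N\big[(1-t)f(\xi)+t\,c_\xi(\zeta_\delta)\big],\qquad0\le t\le1 .$$
Both stay in $\mathcal U$, because the scalar factors are invertible and equal $1$ at infinity. Both have memory at most $\rho'+N\delta\le\rho$ and are continuous in $\mathcal K_\rho$. The final map $E_\delta^Nc_\xi(\zeta_\delta)$ extends over the ball within $\mathcal U\cap\mathcal K_\rho$.

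Hence $\mathcal U\cap\mathcal K_\rho$ is path connected and all its homotopy groups vanish. An open subset of a Hilbert space with these properties is contractible [21]. ■

## Appendix C: Proof of Theorem 3

Constants $C$ may depend on the plant, the supply rate, $\rho$, $\Lambda$ and $R^\circ$, but not on $N$ or $c$. Since $\Gamma(R_c)\le\Lambda$, it suffices to treat large $N$. Put $a=e^{1/k}$. As $k\delta\to0$, Lemma 1 gives $\|\zeta_\delta\|\le\sqrt a$ for large $N$.

Write $R=R_c$, and apply Proposition 1 with the given $R^\circ$. From $\Gamma(R)\ge h(D_2)$, (9) and (5), we obtain
$$\|\mathcal N_R\|+\|\Psi_R\|+\|\bar R\|+\|U^{-1}\|\le C/\varepsilon,\qquad|c|\le e^{C/\varepsilon}. \tag{11}$$

*Step 1: polynomial approximation of $X$.* By tameness, $\det M_{R^\circ}\to1$ at infinity in a half-plane strictly larger than $\overline{\mathbb C}_+$. Hence $M_{R^\circ}^{-1}$ is bounded and holomorphic on $\operatorname{Re}s>-\alpha$ for some $\alpha>0$. In the response to $e$, both $y$ and $u-e=(I-R^\circ_u)u-R^\circ_yy$ are $O(1/|s|)$ there. So $X=\Psi R^\circ-I$ is tame, and Cauchy's estimate gives
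$$\|X(i\omega)-X(\infty)\|+\|X'(i\omega)\|\le C/(1+|\omega|).$$

Regard $X$ as a function of $\zeta$ on the closed unit disc. At $\zeta=-e^{it}$ we have $\omega=\cot(t/2)$. The boundary function $g(t)$ therefore satisfies
$$\|g(t)-g(0)\|\le C|t|,\qquad\|g'(t)\|\le C/|t|,\qquad0<|t|\le\pi .$$
For two points at distance $\ell\le1$, use the first bound if both are within $3\sqrt\ell$ of zero, and the second otherwise. This shows that $g$ is Hölder continuous with exponent $1/2$.

The Fejér mean of degree $k$ of such a function has uniform error $O(k^{-1/2})$ [22, Ch. III]. After adding a constant, we obtain a real matrix polynomial $Y$ of degree at most $k$ with
$$Y(-1)=X(\infty),\qquad\|Y(\zeta)-X\|\le Ck^{-1/2}.$$
The maximum principle gives $\|Y(\xi)\|\le a^k\|Y(\zeta)\|\le C$ for $|\xi|\le a$. Cauchy's estimate then gives $\|Y'(\xi)\|\le Ck$ for $|\xi|\le\sqrt a$. By Lemma 1,
$$\|Y(\zeta_\delta)-X\|\le C\big(k^{-1/2}+k\delta\big)\le CN^{-1/3}=C\varepsilon^4 . \tag{12}$$

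*Step 2: an admissible direction.* Put $P=cY$. By Parseval's identity on the circle $|\xi|=a$, we have $|P|\le C|c|$. Let $P_>$ collect the terms of $P$ of degree greater than $N$. For $|\xi|\le\sqrt a$, the Cauchy-Schwarz inequality gives
$$\|P_>(\xi)\|_F\le|P|\Big(\sum_{j>N}a^{-j}\Big)^{1/2}\le C\sqrt k\,e^{-N/(2k)}\,|c| . \tag{13}$$

Define
$$b=P-P_>+P_>(-1).$$
This polynomial has degree at most $N$, and $|b|\le C|c|$. If $c(-1)=[-K\ \ I]$ and $R^\circ(\infty)=[-K^\circ\ \ I]$, then
$$b(-1)=c(-1)X(\infty)=[K-K^\circ\ \ 0].$$
Thus $c+b\in\mathcal P_N$.

For $V=b(\zeta_\delta)$, the error term in (6) is
$$Z=\bar R\big(Y(\zeta_\delta)-X\big)+U^{-1}\big(P_>(-1)-P_>(\zeta_\delta)\big).$$
Since $k\le2N^{2/3}$, the bounds (11)–(13) yield
$$\|Z\|\le C\varepsilon^3+C\varepsilon^{-1}\sqrt k\,\exp\big(CN^{1/12}-N^{1/3}/4\big)\le C\varepsilon^3 . \tag{14}$$

*Step 3: the derivative of $F_N$.* By (6), (11) and (14), we have $\mathsf d\bar R=R^\circ-\bar R+W$ with $\|W\|\le C\varepsilon^2$.

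By (5), $\Gamma$ is a convex function of $\bar R$. Its Lipschitz constant near $\bar R$ is at most $C(1+\|\bar R\|)\le C/\varepsilon$. Directional derivatives of convex functions are subadditive, so
$$\Gamma'(R;V)\le\Gamma(R^\circ)-\Gamma(R)+C\varepsilon .$$

The three penalty terms have the following derivatives along $b$:

- That of $\|\mathcal N_R\|=\|\Psi\bar R\|$ is at most $\|\mathcal N_{R^\circ}\|-\|\mathcal N_R\|+C\varepsilon^2\le C$, by the same argument.
- That of $\|\Psi_R\|$ is at most $\|\Psi\|\,\|Z\|\,\|\Psi_R\|\le C$, by (6).
- That of $\ln(1+|c|^2)$ is at most $2|b|/|c|\le C$.

Adding these bounds and using $|b|\le C|c|$ gives
$$-C\operatorname{sl}_N(c)\le F_N'(c;b)\le\Gamma(R^\circ)-\Gamma(R_c)+C\varepsilon,$$
which is (10).

Finally, rational symbols are dense in $\mathcal S$ and $\Gamma$ is continuous. We may therefore choose a tame $R^\circ$ with $\Gamma(R^\circ)\le\Gamma_\star+\eta/2$, which proves the last assertion. ■
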